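# A Short Proof of the Quality Guarantee of DET-LSH, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

DET-LSH is a locality-sensitive hashing (LSH) scheme for approximate nearest neighbor (ANN) search. Its main theorem asserts that it answers a $c^2$-$k$-ANN query with probability at least $\frac12-\frac1e$. We show that this is false for large $k$ under the published parameters, so the unrestricted statement cannot be proved. We then prove a corrected theorem by one short argument, whose events do not mention the search radius. It gives the published ratio and probability for small $k$, and for every $k$ once two query parameters are allowed to depend on $k$. With the parameters unchanged, it gives the ratio $c^2\sqrt{1+\ln k}$, and this order of growth is optimal.

## 1 Introduction

**Background and Problem.** A $k$-ANN query asks for $k$ data points such that the $j$-th is almost as close to the query as the true $j$-th nearest neighbor. DET-LSH, due to Wei, Peng, Lee, and Palpanas [10], collects candidates from $L$ random projections by range queries of growing radius. Theorem 2 of [10] claims approximation ratio $c^2$ with probability at least $\frac12-\frac1e$, using parameters that do not depend on $k$.

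**Prior Work.** The argument in [10] first estimates, for a fixed radius, the chance of finding a near point and the number of far points found. It then locates the radius at which the candidate set becomes large, and treats three cases. The extended version [9] restates the theorem and argues from the same events. We know of no other proof.

**Limitations and Motivation.** That argument has two gaps. First, estimates for a fixed radius are applied at a radius that depends on the projections. Second, the probability $1-\frac1e$ of finding one near point is used for finding all $k$ of them. The first gap can be closed, and closing it shortens the proof. The second cannot.

**Our Method.** We compare the projected distance of each point with its own true distance. With constant probability, few points are shrunk and no true neighbor is stretched. These events hold or fail independently of how the search proceeds, so we need only examine the moment at which it stops. No fixed-radius lemma or threshold radius is required.

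The paper makes three contributions.

- We give a short, self-contained proof of a guarantee for the unmodified query algorithm and every $k$ (Theorem 1 and Corollary 1).
- We refute the published statement for large $k$. For fixed parameters, the true worst-case ratio is $\Theta(\sqrt{\log k})$ (Theorem 2).
- We show that the published conclusion does hold at the default parameter values of the experiments in [10] (Proposition 1).

## 2 Related Work

**LSH guarantees.** The combination of a near-point event with Markov's inequality for far points goes back to Indyk and Motwani [5] and Gionis et al. [4]. SRS [7] analyzes projected distances through the $\chi^2$ distribution. DB-LSH [8] uses two stopping rules of the same kind as DET-LSH. Its guarantee is stated for $k=1$, where the nearest neighbor determines a single radius to analyze.

**One-sided distortion.** Indyk and Naor [6] observed that an embedding need only avoid expanding the distance to the nearest neighbor and contracting the distances to far points. Anagnostopoulos et al. [1] allow some contracted points and count them by Markov's inequality. Our proof applies this viewpoint to the adaptive search of DET-LSH. Its last step is the distance comparison of [10], made one rank at a time.

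**Guarantees for $k$ neighbors.** PUFFINN [2] guarantees each neighbor separately. ADSampling [3] takes a union bound over the $k$ true neighbors, as we do. Loh and Lee [11] discuss the difference between these two kinds of guarantee, and make explicit that such arguments tolerate an adaptive radius.

## 3 Preliminaries

### 3.1 Problem Definition

Fix a set $\mathcal D\subset\mathbb R^d$ of $n$ points, a query $q\notin\mathcal D$, an integer $1\le k\le n$, and $c>1$. Write $s(o)=\|o-q\|$. Let $o_1^*,\dots,o_k^*$ be the $k$ nearest points in order of distance, with ties broken in a fixed way.

**Definition 1** ([10, Definition 2]). Distinct points $o_1,\dots,o_k\in\mathcal D$ form a *$\gamma$-$k$-ANN answer* if $s(o_j)\le\gamma\, s(o_j^*)$ for all $j\le k$.

### 3.2 Projections and the $\chi^2$ Distribution

Let $H_1,\dots,H_L$ be independent $K\times d$ matrices with independent standard normal entries. All probabilities are over these matrices. For a parameter $\epsilon>0$, define

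$$X_i(o)=\frac{\|H_i(o-q)\|}{\epsilon\, s(o)},\qquad T(x)=\Pr[\chi^2(K)>\epsilon^2x^2].$$

For $x>0$, the function $T$ is continuous and strictly decreasing, with values in $(0,1)$. Each $H_i$ maps a fixed unit vector to a standard normal vector in $\mathbb R^K$. Hence, for each $o$,

$$X_1(o),\dots,X_L(o)\text{ are independent, and }\Pr[X_i(o)>x]=T(x).\tag{1}$$

The numbers $\alpha_1,\alpha_2$ of [10, Lemma 3] are $T(1)$ and $T(1/c)$. The choice of $\epsilon$ and of the candidate fraction $\beta$ made there, which we call the *published calibration*, is therefore

$$T(1)^L=\frac1e,\qquad \beta=2-2\,T(1/c)^L.\tag{2}$$

## 4 The DET-LSH Method

DET-LSH stores each projection of $\mathcal D$ in a tree that supports range queries. As in the analysis of [10], we take these queries to be exact. The relaxed queries of [10, Section 6.2] are outside both analyses. The following is Algorithm 7 of [10].

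> **Algorithm 1.** Start with $S=\varnothing$. For $r=r_{\min},\,cr_{\min},\,c^2r_{\min},\dots$, perform the following round.
>
> 1. For $i=1,\dots,L$:
>    - add to $S$ every $o$ with $\|H_i(o-q)\|\le\epsilon r$, that is, with $X_i(o)\,s(o)\le r$;
>    - stop if $|S|\ge\beta n+k$ (*size test*).
> 2. Stop if at least $k$ points of $S$ have $s(o)\le cr$ (*distance test*).
>
> On stopping, return the $k$ points $o_1,\dots,o_k$ of $S$ nearest to $q$, in order of distance.

Here $r_{\min}>0$. The algorithm always stops, because the distance test succeeds for all sufficiently large $r$.

## 5 Theoretical Analysis

### 5.1 Quality Guarantee

The assumption on $r_{\min}$ below is also made in the proof of [10, Theorem 2]. The case $t=1$ corresponds to the published ratio.

**Theorem 1.** *Suppose that $\beta\ge2-2T(1/c)^L$ and $r_{\min}\le s(o_1^*)$. For every $t\ge1$, Algorithm 1 returns a $tc^2$-$k$-ANN answer with probability at least*

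$$\frac12-k\,T(ct)\,T(t)^{L-1}.$$

*Proof.* Call a point $o$

- *shrunk* if $X_i(o)<1/c$ for some $i$;
- *stretched* if $X_1(o)>ct$ and $X_i(o)>t$ for all $i\ge2$.

By (1), a point is shrunk with probability $1-T(1/c)^L\le\beta/2$, and stretched with probability $T(ct)T(t)^{L-1}$. By Markov's inequality and a union bound, with at least the stated probability, at most $\beta n$ points are shrunk and no $o_j^*$ is stretched. Assume this, and let $R$ and $S$ be the final radius and candidate set.

*(i) Every returned point is within $cR$ of $q$.* This is immediate if the distance test stopped the search. Otherwise $|S|\ge\beta n+k$, so $S$ contains $k$ points that are not shrunk. Each of them satisfies $s(o)/c\le X_i(o)s(o)\le R$ for some $i$.

*(ii) Every $o_j^*$ with $s(o_j^*)<R/(ct)$ lies in $S$.* For such a point, $R>s(o_j^*)\ge r_{\min}$. So all trees were searched at radius $R/c$, and the first was searched at radius $R$. If all these searches missed $o_j^*$, it would be stretched.

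Now fix $j\le k$. If $s(o_j^*)\ge R/(ct)$, then (i) gives $s(o_j)\le cR\le tc^2s(o_j^*)$. Otherwise (ii) puts $o_1^*,\dots,o_j^*$ in $S$, so $s(o_j)\le s(o_j^*)$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, each of the following conclusions holds with probability at least $\frac12-\frac1e$.*

- **(a)** *If $T(1)^L\le1/(ek)$, the output is a $c^2$-$k$-ANN answer.*
- **(b)** *Under (2), if $k\le T(1)/T(c)$, the output is a $c^2$-$k$-ANN answer. This always includes $k=1$.*
- **(c)** *Under (2), if $K\ge2$, the output is a $\big(c^2\sqrt{1+\ln k}\big)$-$k$-ANN answer.*
- **(d)** *Under (2), for any one fixed $j\le k$, either $o_j^*$ is returned or every returned point is within $c^2s(o_j^*)$ of $q$.*

*Proof.* For (a) and (b), take $t=1$.

For (c), let $f$ be the $\chi^2(K)$ density. When $K\ge2$, the ratio

$$\frac{\Pr[\chi^2(K)>y]}{f(y)}=\int_0^\infty(1+z/y)^{K/2-1}e^{-z/2}\,dz$$

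is nonincreasing in $y$. Thus $-\ln\Pr[\chi^2(K)>y]$ is convex. It vanishes at $0$, so $T(t)\le T(1)^{t^2}$ for $t\ge1$. Taking $t^2=1+\ln k$ gives $kT(t)^L\le1/e$.

For (d), take $t=1$ in the proof of Theorem 1, and include only $o_j^*$ in the union bound. If $s(o_j^*)\ge R/c$, use (i). Otherwise $o_j^*\in S$ by (ii), so it is returned or $s(o_k)\le s(o_j^*)$. ∎

Part (a) is the published conclusion for every $k$, with the same algorithm and the same index. Only the query inputs $\epsilon$ and $\beta$ change. The price is a larger candidate budget: for fixed $K,L,c$, the required $\beta$ grows with $k$ and eventually exceeds $1$.

**The fixed-radius query.** The $(r,c)$-ANN algorithm of [10] is a single round with $k=1$, which returns nothing if neither test succeeds. If at most $\beta n$ points are shrunk, (i) shows that any output is within $cr$. Under (2), a fixed point within $r$ is missed by all trees with probability at most $1/e$. So, with probability at least $\frac12-\frac1e$, any output is within $cr$, and there is an output if some point is within $r$. This is the guarantee established in [10, Theorem 1].

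### 5.2 The Dependence on $k$ Is Necessary

**Theorem 2.** *Fix any $K,L,c,\epsilon,\beta,r_{\min},k$, any $t\ge1$, and any $\delta>0$. There are a dataset and a query, with $s(o_1^*)>r_{\min}$, on which Algorithm 1 returns a $tc^2$-$k$-ANN answer with probability at most*

$$\big(1-T(ct)^L\big)^k+\delta.$$

*Proof.* Choose $u>ct$, and a radius $R_0=c^\ell r_{\min}$ with $\ell\in\mathbb N$ and $R_0/u>r_{\min}$. Let $q=0$ in $\mathbb R^{k+m}$, with standard basis $e_1,\dots,e_{k+m}$. The dataset consists of

- $k$ near points $(R_0/u)\,e_j$, for $j\le k$;
- $m$ far points $cR_0\,e_j$, for $j>k$.

The ratio of the two distances is $cu>tc^2$. A correct answer must therefore consist of all $k$ near points. Different points use different columns of the $H_i$, so all the variables $X_i(o)$ are independent.

Let $B$ count the far points with $\min_iX_i(o)\le1/c$. It is binomial with $m$ trials and success probability $1-T(1/c)^L>0$. If $B\ge k$, the algorithm stops at a radius of at most $R_0$, because a complete round at $R_0$ would pass the distance test. In that case a near point can belong to $S$ only if $\min_iX_i(o)\le u$. Hence

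$$\Pr[\text{correct}]\le\Pr[B<k]+\big(1-T(u)^L\big)^k.$$

Take $u$ sufficiently close to $ct$ and $m$ sufficiently large. ∎

Since $T(c)>0$, the case $t=1$ shows that **Theorem 2 of [10] fails for all sufficiently large $k$, for every fixed choice of parameters.** No smaller positive constant can replace $\frac12-\frac1e$.

**An example.** Take $K=2$, $c=1.5$, and any $L$. Under (2), we have $T(x)^L=e^{-x^2}$ and $\beta\approx0.72$. For $k=20$,

$$(1-e^{-9/4})^{20}<e^{-2.1}<0.123<\tfrac12-\tfrac1e.$$

**The optimal order of the ratio.** Note that $\frac12-\frac1e>e^{-2.03}$. By Theorem 2, achieving ratio $tc^2$ with this probability on all inputs requires

$$k\,T(ct)^L<2.03.\tag{3}$$

For $K\ge2$, comparison with $\chi^2(2)$ gives $T(x)\ge e^{-\epsilon^2x^2/2}$. Then (3) forces

$$t^2>\frac{2\ln(k/2.03)}{L\epsilon^2c^2}.$$

So Corollary 1(c) is optimal up to a factor independent of $k$.

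**Other stopping and starting rules.** If $\beta<1$, the failure persists without the distance test. In the construction above, choose $v\ge1$ with $1-T(v)^L>\beta$. By the law of large numbers, a complete round at radius $vcR_0$ collects at least $\beta n+k$ points with probability tending to $1$ as $m\to\infty$. The size test then stops the search below radius $vc^2R_0$.

The same holds under the rule of [10, Section 5.2], which chooses $r_{\min}$ so that the size test is met at $r_{\min}$ but not at $r_{\min}/c$. In both cases the success probability is at most $(1-T(c^2uv)^L)^k+o(1)$ as $m\to\infty$. This is arbitrarily small for large $k$.

### 5.3 Parameter Settings

The defaults of [10] are $K=16$, $L=4$, and $c=1.5$. All numerical values below follow from

$$\Pr[\chi^2(16)>y]=e^{-y/2}\sum_{j=0}^{7}\frac{(y/2)^j}{j!}.$$

Calibration (2) gives $T(1)=e^{-1/4}$, $\epsilon^2\approx11.48$, $\beta\approx0.038$, and $0.056<T(c)<0.057$. The published statement therefore holds for $k\le13$ by Corollary 1(b), and fails for $k\ge210{,}000$ by (3). We do not determine the exact threshold.

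The experiments in [10] use the larger value $\beta=0.1$, with $k=50$ by default. This extra budget is enough.

**Proposition 1.** *Let $K=16$, $L=4$, $c=1.5$, $T(1)^4=1/e$, $\beta=0.1$, and $r_{\min}\le s(o_1^*)$. For every $k\le87$, Algorithm 1 returns a $c^2$-$k$-ANN answer with probability at least $\frac12-\frac1e$.*

*Proof.* Put $t=\sqrt{13.5}/\epsilon>1$. Evaluating the formula at $y=6$, $13.5$, and $30.375$ gives

$$T(t/c)>0.988,\qquad T(t)<0.636,\qquad T(ct)<0.0162.$$

Follow the proof of Theorem 1 with this $t$, but call $o$ shrunk if $\min_iX_i(o)<t/c$. This has probability less than $1-0.988^4<\beta/2$. Also exclude the event that some $o_j^*$ has $\min_iX_i(o_j^*)>c$. The remaining event has probability at least

$$\tfrac12-k\,(0.0162\cdot0.636^3+0.057^4)>\tfrac12-0.0042\,k>\tfrac12-\tfrac1e.$$

If the size test stops the search, (i) improves to $s(o_k)\le cR/t$, and (ii) is unchanged. The final comparison then gives ratio $c^2$.

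If the distance test stops the search, then $s(o_k)\le cR$ and all trees were searched at radius $R$. So every $o_j^*$ with $s(o_j^*)<R/c$ lies in $S$, and the final comparison again gives ratio $c^2$. ∎

## 6 Conclusions

The quality guarantee of DET-LSH follows from two facts about its projections: few points are shrunk, and no true neighbor is stretched. The published ratio and probability hold for small $k$, and for all $k$ after recalibration. They cannot hold for all $k$ with fixed parameters, where the worst-case ratio grows as $\sqrt{\log k}$.
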